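# Weighted Even Orientations of the Cubic Lattice Have a Surface-Order Bottleneck Exactly Above Fugacity Five

Claude

*Autonomous unpublished manuscript*

## Abstract

We study even orientations of an $n\times n\times n$ region of $\mathbb Z^3$ with free boundary, in which each source or sink has weight $\gamma$. Greenberg and Randall used fat contours to show that the local Markov chain for the planar model is slow when $\gamma$ is large, and noted that their argument extends to higher dimensions. We find the exact threshold for a surface-order lower bound in three dimensions. The mixing time of the local chain is $e^{\Theta(n^2)}$ for every fixed $\gamma>5$, and at most $e^{O(n)}$ for every fixed $0<\gamma\le5$. The worm chain, which reverses one edge at a time, mixes in polynomial time for $1\le\gamma\le5$ and needs time $e^{\Omega(n^2)}$ for $\gamma>5$. We also show that, in the range $\gamma\ge1$, the critical point for long-range order is exactly 5.

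## 1 Introduction

A local Markov chain is usually slow when its stationary distribution is split between two ordered phases. To pass from one phase to the other, the chain must build an interface across the whole region, and the cost of an interface is exponential in its area. Contour arguments make this precise by comparing the weight lost along an interface with the number of possible interfaces. They succeed deep inside the ordered regime, but seldom say where that regime begins.

In the plane, duality and exact solutions can sometimes locate the threshold. In three dimensions, exact critical points are rarely known, even conjecturally. We consider a three-dimensional model whose threshold can be determined by combinatorial arguments and correlation inequalities.

### 1.1 Weighted even orientations of the cubic lattice

For finite $V\subset\mathbb Z^3$, let $E(V)$ be the set of edges with at least one end in $V$. Those with exactly one end in $V$ are *boundary edges*. Let $\Lambda=\{1,\dots,n\}^3$, and let $\Omega$ be the set of orientations of $E(\Lambda)$ in which every vertex of $\Lambda$ has even in-degree. An orientation $\sigma$ with $S(\sigma)$ sources and sinks in $\Lambda$ has weight $w(\sigma)=\gamma^{S(\sigma)}$, where $\gamma>0$ is the *fugacity*. The Gibbs distribution on $\Omega$ is $\pi=w/Z$.

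The *local chain* $\mathcal M_{\rm loc}$ picks a uniformly random unit square with a corner in $\Lambda$ and proposes to reverse those of its edges that lie in $E(\Lambda)$. The *worm chain* $\mathcal M_{\rm worm}$, in the style of [26], runs on the set $\Omega'$ of orientations in which at most two vertices of $\Lambda$ have odd in-degree. It proposes to reverse one uniformly random edge, and rejects proposals outside $\Omega'$. Both chains accept a legal proposal $\sigma'$ with probability $w(\sigma')/(w(\sigma)+w(\sigma'))$. The worm chain has stationary distribution $\pi'=w/Z'$ on $\Omega'$.

Color an edge *white* if it points from the even sublattice to the odd one, and *black* otherwise. Write $\sigma_e=+1$ for white and $\sigma_e=-1$ for black. Even orientations become colorings with an even number of black edges at each vertex, and sources and sinks become monochromatic vertices. For $\gamma\ge1$, the *magnetization* $m(\gamma)$ is the limit, as $V\uparrow\mathbb Z^3$, of the mean of $\sigma_e$ when all boundary edges of $V$ are white.

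Greenberg and Randall [12] proved that the local chain on $\mathbb Z^2$ is slow for $\gamma>384$, whereas Baxter's solution [4] puts the planar transition at 3. They remarked that fat contours also work in higher dimensions, asked how far the range of slow mixing can be widened, and conjectured that a single fugacity separates rapid from slow mixing. Liu [23] and Fahrbach and Randall [10] developed the fault line method for the planar six-vertex model. Cai and Liu [7] used transformations between vertex models to obtain approximation algorithms on 4-regular graphs.

For lattices of degree six, Balasubramanian, Bulmash, Galitski and Vishwanath [3] observed that $\gamma=5$ is a self-dual point. This locates the transition provided that there is exactly one. We know of no earlier proof that the model on $\mathbb Z^3$ orders there.

### 1.2 Our results

In each statement $\gamma$ is fixed, and the implicit constants may depend on it. We first prove slow mixing for every fugacity above 5.

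**Theorem 1.** *If $\gamma>5$, the mixing time of $\mathcal M_{\rm loc}$ is $e^{\Theta(n^2)}$, and that of $\mathcal M_{\rm worm}$ is $e^{\Omega(n^2)}$.*

The constant 5 cannot be lowered, and the conclusion fails at 5 itself.

**Theorem 2.** *If $0<\gamma\le5$, the mixing time of $\mathcal M_{\rm loc}$ is at most $e^{O(n)}$. If $1\le\gamma\le5$, the mixing time of $\mathcal M_{\rm worm}$ is polynomial in $n$.*

**Theorem 3.** *We have $m(\gamma)=0$ for $1\le\gamma<5$, and $m(\gamma)>0$ for $\gamma>5$.*

Thus the conjectured dichotomy holds in three dimensions for the worm chain with $\gamma\ge1$. For the local chain we identify exactly where the $e^{\Theta(n^2)}$ behavior begins, but we do not prove polynomial mixing below that point.

For the Ising model, sharpness of the transition and control of the whole ordered phase rest on random currents or on the geometry of connected clusters [1, 5, 9, 25]. Our model has a random-cluster representation, but its "clusters" are defined by linear equations over $\mathbb F_2$ and need not be connected. We therefore proceed differently.

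At $\gamma=5$, a random coloring can be generated by splitting the lattice into trails and coloring each trail. Orienting the trails instead gives a uniform Eulerian orientation. This yields a lower bound on correlations of order $r^{-2}$ at distance $r$, on average. Any increase in $\gamma$ improves the exponent. The exponent 2 is borderline for the three-dimensional Sobolev inequality, so the improvement is enough to force long-range order.

We then show that long-range order creates a bottleneck at every larger fugacity. The cut is a coarse version of the fault lines of [12], built from large blocks. For the upper bounds, we transfer canonical paths from orientations to trails, and from trails to colorings.

Section 2 collects background. Section 3 proves long-range order above 5, and Section 4 deduces Theorem 1. Section 5 proves Theorems 2 and 3, and Section 6 lists open problems.

## 2 Preliminaries

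The letters $c,C$ denote positive constants that may depend on the fugacities under consideration, but not on the sizes of regions. Let $P$ be an irreducible reversible chain with stationary distribution $\mu$.

**Definition 1.** *The* mixing time $\tau$ *is the least $t$ such that, from every initial state, the distribution after $t$ steps is within total variation distance $1/4$ of $\mu$.*

**Definition 2.** *Let $\mathcal E(F)=\frac12\sum_{x,y}\mu(x)P(x,y)(F(x)-F(y))^2$. The* spectral gap *is the minimum of $\mathcal E(F)/\operatorname{Var}_\mu F$ over nonconstant $F$.*

Our two chains are averages of orthogonal projections, so the following standard result applies [21, Chapter 12].

**Theorem 4.** *If $P$ has nonnegative eigenvalues, then*
$$(\mathrm{gap}^{-1}-1)\ln2\ \le\ \tau\ \le\ \big\lceil \mathrm{gap}^{-1}\ln(4/\min_x\mu(x))\big\rceil .$$

We use canonical paths in the following form. Let $X_0,\dots,X_T$ be a random sequence in which each step either stays put or is a transition of probability at least $p$. If $\Pr(X_t=x)\le K\mu(x)$ for all $t$ and $x$, then Cauchy–Schwarz gives
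$$\mathbb E\,(F(X_0)-F(X_T))^2\le 2T^2Kp^{-1}\,\mathcal E(F).\tag{1}$$
In particular, if $X_0$ and $X_T$ are independent with law $\mu$, the gap is at least $p/(T^2K)$.

**Removing odd vertices.** We identify a coloring with its set of black edges, and add such sets modulo 2. For $v\in\Lambda$, let $\rho_v$ be the path that goes straight down from $v$ until it leaves $\Lambda$. Define
$$R(x)=x+\sum_{v\text{ odd in }x}\rho_v .$$
This is a linear projection onto $\Omega$.

For a single edge $e$, the set $R(e)$ is either empty or the part in $E(\Lambda)$ of the perimeter of a vertical rectangle in $[0,n+1]^3$. Filling the rectangle column by column writes $R(e)$ as a sum of $O(n^2)$ unit squares, with every partial sum of size $O(n)$. In particular, squares generate $\Omega$, and both chains are irreducible.

Each $\sigma\in\Omega$ has $O(n^6)$ preimages in $\Omega'$, including itself, and each differs from $\sigma$ in at most $2n$ edges. Hence
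$$Z\le Z'\le e^{O(n)}Z,\qquad e^{-O(n)}\pi(\sigma)\le\pi'(R^{-1}\sigma)\le e^{O(n)}\pi(\sigma).\tag{2}$$

**Correlation inequalities.** Write $\sigma_A=\prod_{e\in A}\sigma_e$. A *ferromagnet* is a distribution with weights $\exp(\sum_AJ_A\sigma_A)$, where $J_A\in[0,\infty]$. The value $J_A=\infty$ means the constraint $\sigma_A=1$. The Griffiths–Kelly–Sherman (GKS) inequalities [16] state that $\langle\sigma_A\rangle\ge0$ and $\operatorname{Cov}(\sigma_A,\sigma_B)\ge0$. Thus $\langle\sigma_A\rangle$ increases with every coupling. The following refinements come from the work of Ginibre [11] and Lebowitz [19].

**Lemma 1.** *If $\langle\cdot\rangle$ and $\langle\cdot\rangle^*$ are ferromagnets with $J\ge J^*$, then*
$$\langle\sigma_A\sigma_B\rangle-\langle\sigma_A\sigma_B\rangle^*\ge\big|\langle\sigma_A\rangle\langle\sigma_B\rangle^*-\langle\sigma_B\rangle\langle\sigma_A\rangle^*\big|,\tag{3}$$
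$$\operatorname{Cov}(\sigma_A\sigma_B,\sigma_e\sigma_f)\ge\big|\langle\sigma_A\sigma_e\rangle\langle\sigma_B\sigma_f\rangle-\langle\sigma_A\sigma_f\rangle\langle\sigma_B\sigma_e\rangle\big|.\tag{4}$$

*Proof.* By continuity, assume that the couplings are finite. Take independent samples $\sigma,\sigma^*$ and put $\eta_e=\sigma_e\sigma^*_e$. Given $\eta$, the law of $\sigma$ is a ferromagnet with couplings $J_A+J^*_A\eta_A$. So any monomial in $\sigma$, multiplied by a nonnegative function of $\eta$, has nonnegative mean. For (3), expand $\sigma_A\sigma_B(1-\eta_A\eta_B)(1\pm\eta_A)$. For (4), take $J^*=J$ and expand $\sigma_A\sigma_B\sigma_e\sigma_f(1-\eta_e\eta_f)(1\pm\eta_A\eta_e)$. $\square$

We consider the coloring model on $E(V)$, where $V$ is a finite subset of $\mathbb Z^3$ or a torus. The indicator that $v$ is monochromatic equals $\frac1{32}\sum_A\sigma_A$, summed over the even subsets of the six edges at $v$. Parity at $v$ is an infinite coupling. The model is therefore a ferromagnet for $\gamma\ge1$, also when some edges are required to be white. By GKS, $m(\gamma)$ exists, does not depend on the edge, and is nondecreasing.

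Write $G(a,b)=\langle\sigma_a\sigma_b\rangle$, or $G_V(a,b)$ to specify the region. The boundary is free unless stated otherwise. By GKS, $G(a,b)\ge G(a,e)G(e,b)$. Write $e\sim f$ if $e$ and $f$ are distinct edges meeting at a vertex of $V$. For any nonnegative combination $F$ of monomials, GKS also gives
$$\frac{d}{d\gamma}\langle F\rangle\ge\frac1{32\gamma}\sum_{e\sim f}\operatorname{Cov}(F,\sigma_e\sigma_f).\tag{5}$$

If $Q$ is a cube or a torus, and $g:E(Q)\to\mathbb R$ has average $\bar g$, then
$$\|g-\bar g\|_{3/2}\le C\|\nabla g\|_1,\qquad\text{where }\ \|\nabla g\|_1=\sum_{e\sim f\text{ in }Q}|g(e)-g(f)|.\tag{6}$$
Norms are taken with respect to counting measure. For functions on vertices, this Sobolev inequality is the functional form of the isoperimetric inequality for the grid [6]. To obtain (6), apply it to the average of $g$ around each vertex. Replacing $g(e)$ by the average at an end of $e$ introduces an error of $\ell^1$ norm at most $C\|\nabla g\|_1$. Replacing any centering constant by $\bar g$ costs a factor of at most two.

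**Frozen vertices.** Let $\gamma>1$. Given $\sigma$, *freeze* each monochromatic vertex independently with probability $1-1/\gamma$, and let $\omega$ be the frozen set. Let $\mathcal C_V(\omega)$ be the linear space of even colorings of $E(V)$ that are monochromatic at every vertex of $\omega\cap V$. Then $\omega$ has law
$$\phi_{V,\gamma}(\omega)\propto(\gamma-1)^{|\omega|}|\mathcal C_V(\omega)|,$$
and given $\omega$, the coloring is uniform on $\mathcal C_V(\omega)$.

Two edges are in the same *$V$-class* if they have equal colors in every member of $\mathcal C_V(\omega)$. Classes can only merge as $\omega$ or $V$ grows. Note that $\mathbb E[\sigma_a\sigma_b\mid\omega]$ is the indicator that $a$ and $b$ are in the same class.

**Lemma 2.** *Under $\phi_{V,\gamma}$, the probability that $v$ is frozen given the rest of $\omega$ is increasing in $\omega$ and is at least $\kappa=(\gamma-1)/(\gamma+15)$. The FKG inequality holds, also after conditioning on the states of any vertices. If $U\subseteq V$ and $1<\tilde\gamma\le\gamma$, the law of $\omega\cap U$ given $\omega\setminus U$ dominates $\phi_{U,\tilde\gamma}$.*

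*Proof.* The odds that $v$ is frozen are $2(\gamma-1)/N$, where $N\in[2,32]$ is the number of restrictions of members of $\mathcal C_V(\omega\setminus v)$ to the edges at $v$. This number decreases as $\omega$ or $V$ grows. The claims follow from the theorems of Holley and FKG [13, Chapter 2]. $\square$

## 3 Long-Range Order Above Fugacity Five

In this section we study the coloring model on the torus $(\mathbb Z/L\mathbb Z)^3$, with $L$ large and odd. We begin at $\gamma=5$.

The six edges at a vertex can be paired in 15 ways. A choice of pairing at every vertex splits the edges into closed trails. At a monochromatic vertex, all 15 pairings join only edges of equal color. At any other even vertex, exactly 3 do. The ratio is 5, so we may sample the model by choosing pairings with weight $2^{\#\text{trails}}$ and then coloring the trails independently. In particular, $G(a,b)$ is the probability that $a$ and $b$ lie on the same trail.

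The same trails also represent Eulerian orientations [28]; see [27] for recent planar applications. We use this to prove an inequality of the type introduced by Simon [29], by switching along a path as is done for matchings in [17].

**Lemma 3.** *Let $\gamma=5$. Suppose that $a,b$ are distinct edges outside a set of edges $\Gamma$, and that every trail from $a$ to $b$ uses $\Gamma$. Then*
$$G(a,b)\le\frac12\sum_{e\in\Gamma}G(a,e)G(e,b).$$

*Proof.* Let $\mathcal O$ be the set of Eulerian orientations. Split each edge at its midpoint. Let $\mathcal N(a,b)$ be the set of orientations with in-degree three at every lattice vertex, in which the midpoint of $a$ is a source, the midpoint of $b$ is a sink, and all other edges are oriented consistently.

An orientation in either set admits six pairings of incoming with outgoing edges at each vertex. Conversely, a system of pairings with $k$ trails is compatible with $2^k$ members of $\mathcal O$. It is compatible with $2^{k-1}$ members of $\mathcal N(a,b)$ if $a$ and $b$ share a trail, and with none otherwise. Therefore $G(a,b)=2|\mathcal N(a,b)|/|\mathcal O|$.

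Take $(O,O')\in\mathcal N(a,b)\times\mathcal O$, and consider the half-edges on which they disagree. At each vertex $v$, equally many of these, say $k_v$, are incoming and outgoing in $O$. Choose a matching between these two sets at each vertex, and give the resulting triple weight $\prod_v1/k_v!$. The triples over each pair $(O,O')$ have total weight one.

Exactly one half of $a$ and one half of $b$ are disagreements, so the matchings define a trail from the midpoint of $a$ to that of $b$. Exchange $O$ and $O'$ along this trail until it first reaches the midpoint of an edge $e\in\Gamma$. The result lies in $\mathcal N(e,b)\times\mathcal N(a,e)$. The disagreements are unchanged, and the matchings remain valid with the same weight. We can undo the exchange by following the trail from $a$. Hence
$$|\mathcal N(a,b)|\,|\mathcal O|\le\sum_{e\in\Gamma}|\mathcal N(a,e)|\,|\mathcal N(e,b)|.\qquad\square$$

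Fix an end of $a$, and let $\Gamma_r(a)$ be the set of boundary edges of the $\ell^\infty$ ball of radius $r$ about it. The next lemma uses the fact that an odd torus must carry a long trail. Kozma and Sidoravicius [18] used this parity argument for the planar mirror model.

**Lemma 4.** *Let $\gamma=5$. For all large odd $L$ and all integers $1\le r\le\sqrt L$, we have $\sum_{e\in\Gamma_r(a)}G(a,e)\ge1$.*

*Proof.* By symmetry the sum does not depend on $a$ or on the chosen end. Suppose that it is less than one. Each application of Lemma 3 then gains a factor $1/2$ and reduces the distance to $b$ by at most $r+1$. Thus $G(a,b)\le2^{-c\sqrt L}$ whenever $a$ and $b$ are at distance at least $L/3$.

Take two parallel planes that bisect edges and are $\lfloor L/2\rfloor$ apart. Each is crossed by $L^2$ edges. Since $L^2$ is odd, some closed trail crosses the first plane an odd number of times. The two planes together form a cut, so this trail also crosses the second. The sum of $G(a,b)$ over $a$ in the first plane and $b$ in the second is therefore at least one. Some term is at least $L^{-4}$, a contradiction. $\square$

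Next we show that raising the fugacity improves any power law. This is a version of an inequality of Grimmett and Piza [14]. Subscripts now indicate the fugacity.

**Lemma 5.** *For $\gamma\ge5$, we have $G_\gamma(a,b)\ge G_5(a,b)^{20/(\gamma+15)}$.*

*Proof.* Let $\mathcal A$ be the increasing event that $a$ and $b$ are in the same class, and let $\nu=\phi(\cdot\mid\mathcal A)$. Reveal $\omega$ in a fixed order. Let $p_v$ and $q_v$ be the probabilities under $\phi$ and $\nu$ that $v$ is frozen, given the earlier vertices. By Lemma 2, $q_v\ge p_v\ge\kappa$. Also $p_v$ is an increasing function of $\omega$, so $\mathbb E_\nu p_v\ge\mathbb E_\phi p_v$.

The relative entropy of a coin of bias $q$ with respect to one of bias $p\le q$ is at most $(q-p)^2/(p(1-p))\le(q-p)/p$. The chain rule gives
$$\ln\frac1{\phi(\mathcal A)}\le\frac1\kappa\sum_v\big(\nu(v\in\omega)-\phi(v\in\omega)\big)=(\gamma+15)\frac d{d\gamma}\ln\phi(\mathcal A).$$
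Thus $(\gamma+15)\ln(1/G_\gamma(a,b))$ is nonincreasing. $\square$

We now combine these bounds with (4). Using such an inequality to control a spatial gradient goes back to Lebowitz and Pfister [20].

**Lemma 6.** *If $\gamma>5$, then $m(\gamma)>0$.*

*Proof.* Fix $5<\gamma_1<\min(\gamma,15)$, and put $\theta=20/(\gamma_1+15)\in(2/3,1)$. We work at fugacities in $[\gamma_1,\gamma]$, and a prime denotes the derivative in the fugacity. Let $u$ be the average of $G(a,b)$ over $b$, which does not depend on $a$. By (4) and (5),
$$\sum_bG'(a,b)\ge c\sum_{e\sim f}\Big|G(a,e)\sum_bG(b,f)-G(a,f)\sum_bG(b,e)\Big| .$$
Both inner sums equal $3L^3u$. Together with (6), this gives
$$u'\ge cu\,\|G(a,\cdot)-u\|_{3/2}.\tag{7}$$

Let $r=\lfloor u^{-1/8}\rfloor$. Since $u\ge1/(3L^3)$, we have $1\le r\le\sqrt L$. Let $A$ be the disjoint union of $\Gamma_1(a),\dots,\Gamma_r(a)$, so that $|A|\le Cr^3$. Lemma 5, Hölder's inequality and Lemma 4 give
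$$\sum_{e\in A}G(a,e)^{3/2}\ge\sum_{e\in A}G_5(a,e)^{3\theta/2}\ge r^{3\theta/2}|A|^{1-3\theta/2}\ge cr^{3-3\theta}.$$
With $\alpha=(1-\theta)/4>0$, it follows that
$$\|G(a,\cdot)-u\|_{3/2}\ge cr^{2-2\theta}-Cur^2\ge cu^{-\alpha}-Cu^{3/4}.$$
By (7), $(u^\alpha)'\ge c$ as long as $u$ is below a certain positive constant. Integrating from $\gamma_1$ to $\gamma$ shows that $u\ge c$ at fugacity $\gamma$, uniformly in $L$.

Finally, fix a ball around $a$, and force every edge that does not have both ends in it to be white. By GKS, for all but boundedly many $b$, the value $G(a,b)$ is at most the mean of $\sigma_a$ in this ball with white boundary. Letting first $L$ and then the ball grow gives $m(\gamma)\ge\limsup_Lu>0$. $\square$

## 4 Slow Mixing in the Ordered Phase

Throughout this section we assume only that
$$1<\gamma_0<\gamma_1<\gamma\qquad\text{and}\qquad m(\gamma_0)>0,$$
and we construct a bottleneck at $\gamma$. The first task is to obtain long-range order in finite regions with free boundary. Let $G^0$ and $G^+$ be the limits of $G$ as $V\uparrow\mathbb Z^3$, with free and white boundary respectively. By GKS, the first limit is increasing and the second is decreasing. We compare them by an argument of Lebowitz [19].

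**Lemma 7.** *At some fugacity in $(\gamma_0,\gamma_1)$, we have $G^0(a,b)\ge m(\gamma_0)^2$ for all $a,b$.*

*Proof.* Let $Z^+$ be the partition function of $\Lambda$ with white boundary. The ratio $Z^+/Z$ is the mean of $\prod(1+\sigma_e)/2$ over the $6n^2$ boundary edges. By GKS it lies in $[2^{-6n^2},1]$.

Let $\Delta\ge0$ be the sum of $G^+(e,f)-G^0(e,f)$ over the pairs of edges at one vertex. Expanding the indicator of a monochromatic vertex and using GKS gives $(\ln(Z^+/Z))'\ge cn^3\Delta$. Integrating and letting $n\to\infty$, we find that $\Delta=0$ at almost every fugacity in $(\gamma_0,\gamma_1)$.

At such a fugacity, (3) gives $G^0(a,e)G^+(a,f)=G^0(a,f)G^+(a,e)$ for all $e\sim f$. Since $G^+\ge m(\gamma_0)^2>0$, the ratio $G^0(a,\cdot)/G^+(a,\cdot)$ is constant. Its value at $a$ is one. $\square$

This lemma does not say how large a region is needed to correlate two given edges. The next one extends correlations to longer distances without enlarging the region.

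**Lemma 8.** *Let $Q\subseteq V$ be a cube of side at least $r$. Suppose that at some fugacity in $[\gamma_0,\gamma]$ we have $G_V\ge t>0$ on $E(Q')$ for each subcube $Q'$ of side $r$, and $G_V\ge\lambda_0>0$ on $E(Q)$. After the fugacity is increased by $C\ln(1/\lambda_0)/(tr)^2$, we have $G_V\ge t^2/2$ on $E(Q)$, provided that the fugacity remains at most $\gamma$.*

*Proof.* Let $\lambda$ be the minimum of $G=G_V$ on $E(Q)$, attained at $(a,b)$, and suppose that $\lambda\le t^2/2$. Put $h(e)=\lambda G(a,e)/G(b,e)$. Choose subcubes $Q_a,Q_b$ of side $r$ with $a\in E(Q_a)$ and $b\in E(Q_b)$. Since $\lambda\ge G(a,e)G(e,b)$, we have
$$h(e)\ge G(a,e)^2\ge t^2\ \text{ on }E(Q_a),\qquad h(e)\le\frac{\lambda^2}{G(b,e)^2}\le\frac{t^2}4\ \text{ on }E(Q_b).$$
Both sets have at least $r^3$ edges, so (6) gives $\|\nabla h\|_1\ge ct^2r^2$. By (4), (5) and the minimality of $\lambda$,
$$G'(a,b)\ge\frac c\lambda\sum_{e\sim f\text{ in }Q}G(b,e)G(b,f)|h(e)-h(f)|\ge c\lambda t^2r^2 .$$
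Since $\lambda$ is a minimum of finitely many smooth nondecreasing functions, $(\ln\lambda)'\ge ct^2r^2$ almost everywhere until $\lambda$ reaches $t^2/2$. $\square$

**Lemma 9.** *There are $t>0$ and $L_0$ with the following property. If $Q$ is a cube of side at least $L_0$, and $V$ contains all vertices within distance $L_0$ of $Q$, then $G_V\ge t$ on $E(Q)$ at every fugacity at least $\gamma_1$.*

*Proof.* Set $t_0=m(\gamma_0)^2/2$, $t_{j+1}=t_j^2/2$ and $r_{j+1}=r_j^2$, where $r_0$ is a large integer. Put $\varepsilon_j=\ln(1/t_j)/(t_j^2r_j)$. Since $t_j=2(t_0/2)^{2^j}$ and $r_j=r_0^{2^j}$, the sum $\sum_j\varepsilon_j$ tends to zero as $r_0\to\infty$.

Start at the fugacity given by Lemma 7. If $L_0$ is large in terms of $r_0$, then $G_V\ge t_0$ on every subcube of side $r_0$.

Suppose that $G_V\ge t_j$ on subcubes of side $r_j$. Cutting a path into pieces shows that $G_V\ge t_j^{Cr_j}$ on subcubes of side at most $r_{j+1}$. Lemma 8 improves this to $t_{j+1}$, at a cost of $C\varepsilon_j$ in the fugacity. After finitely many steps, say $J$, we have $G_V\ge t_J$ on all of $E(Q)$.

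We now recover the loss. For $j=J-2,\dots,0$, apply Lemma 8 to $Q$ with $r=r_j$, $t=t_j$ and $\lambda_0=t_{j+2}$. This raises the bound on $E(Q)$ to $t_{j+1}$, again at a cost of at most $C\varepsilon_j$. We end with $G_V\ge t_1$. If $r_0$ is large enough, the fugacity never exceeds $\gamma_1$. $\square$

We can now describe the cut. Tile $\mathbb Z^3$ by *blocks* of side $L=k\ell\ge L_0$, and divide each block into $k^3$ *cells* of side $\ell$. For a block $B$, let $B_j$ be the concentric cube of side $(2j+1)L$. A class *fills* $B$ if it meets $E(P)$ for at least three quarters of the cells $P$ of $B$. We call $B$ *good* if

(a) some $B_2$-class fills all 27 blocks of $B_1$, and

(b) at most one $B_3$-class fills $B$.

Goodness depends only on $\omega\cap B_3$. In the next two lemmas $B_3\subseteq\Lambda$, and $\omega$ has law $\phi_{\Lambda,\gamma}$ conditioned arbitrarily outside $B_3$.

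**Lemma 10.** *Condition (a) fails with probability at most $C\ell^{-2}$.*

*Proof.* The condition is increasing. By Lemma 2, it suffices to prove the bound for the free model on $V=B_2$ at one fugacity in $[\gamma_1,\gamma]$.

Let $Q=B_1$, let $M$ be the average of $\sigma_e$ over $E(Q)$, and put $u=\langle M^2\rangle$ and $H(a)=\langle\sigma_aM\rangle$. By Lemma 9, the number $u$ and all values of $G$ and $H$ on $E(Q)$ lie in $[t,1]$. By the mean value theorem, we may choose the fugacity so that $u'\le1/(\gamma-\gamma_1)$.

We first find a large class. Fix $a\in E(Q)$ and let $h(e)=\langle M^2\sigma_a\sigma_e\rangle/G(a,e)$. Apply (4) with $\sigma_A=\sigma_a\sigma_{b_1}\sigma_{b_2}$ and $\sigma_B=\sigma_a$, and average over $b_1,b_2\in E(Q)$. This gives
$$t^2|h(e)-h(f)|\le\operatorname{Cov}(M^2,\sigma_e\sigma_f).$$
Now $\operatorname{Cov}(M^2,\sigma_a\sigma_b)=G(a,b)(h(b)-h(a))$. This covariance is therefore at most $t^{-2}$ times the sum of $\operatorname{Cov}(M^2,\sigma_e\sigma_f)$ over consecutive edges of a path in $Q$ from $a$ to $b$.

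Choose paths that adjust one coordinate at a time. Each vertex lies on a fraction $O(L^{-2})$ of them. Averaging over $a,b$ and using (5), we get
$$\operatorname{Var}(M^2)\le CL^{-2}u'\le CL^{-2}.$$
Let $\beta(K)$ be the fraction of $E(Q)$ in the class $K$. The variable $\mathbb E[M^2\mid\omega]=\sum_K\beta(K)^2$ has mean at least $t$ and variance at most $CL^{-2}$. It is bounded above by $\max_K\beta(K)$. So, except with probability $CL^{-2}$, some class has $\beta(K)\ge t/2$.

Next we show that such a class meets most cells. Averaging (4) over one edge and using (5) gives $\|\nabla(G(a,\cdot)/H)\|_1\le CH'(a)$. By (6), there is a number $y_a$ with
$$\|G(a,\cdot)-y_aH\|_{3/2}\le CH'(a).$$
For a cell $P\subset Q$, let $M_P$ be the average of $\sigma_e$ over $E(P)$. Averaging over $E(P)$ and over $E(Q)$, Hölder's inequality yields
$$|\langle\sigma_aM_P\rangle-y_a\langle MM_P\rangle|\le C\ell^{-2}H'(a),\qquad|H(a)-y_au|\le C\ell^{-2}H'(a).$$
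Eliminate $y_a$ and average over $a\in E(P)$. With $z_P=\langle MM_P\rangle/u\ge t$, we obtain
$$\langle(M_P-z_PM)^2\rangle=\langle M_P^2\rangle-\frac{\langle MM_P\rangle^2}u\le\frac{C\ell^{-2}}{|E(P)|}\sum_{a\in E(P)}H'(a).$$
The numbers $H'(a)$ are nonnegative with average $u'$, and each edge belongs to at most two sets $E(P)$. Hence the right side averages to at most $C\ell^{-2}$ over the cells.

If $\beta_P(K)$ is the fraction of $E(P)$ in $K$, then
$$\mathbb E[(M_P-z_PM)^2\mid\omega]=\sum_K(\beta_P(K)-z_P\beta(K))^2 .$$
This is at least $t^4/4$ whenever a class with $\beta(K)\ge t/2$ misses $E(P)$. By Markov's inequality, except with probability $C\ell^{-2}$, that happens for at most $1/108$ of the $27k^3$ cells. Condition (a) follows. $\square$

For uniqueness we use a martingale estimate in the spirit of [2].

**Lemma 11.** *Condition (b) fails with probability at most $C\ell^6\kappa^{-\ell^3}k^{-3/2}$.*

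*Proof.* Let $X(\omega)=\sum_K\beta(K)^2$, where now $K$ ranges over the $B_3$-classes and $\beta(K)$ is the fraction of $E(B)$ in $K$. This function is increasing and takes values in $[0,1]$.

Reveal the cells $P_1,\dots,P_{k^3}$ of $B$ in order. Let $Y_i$ indicate that all of $P_i$ is frozen, and let $p_i\ge\kappa^{\ell^3}$ be its mean given the earlier cells. Conditionally on those cells, apply FKG to $Y_i$ and $X(\omega\cup P_i)$. Since $XY_i=X(\omega\cup P_i)Y_i$, we get
$$\mathbb E[X(Y_i-p_i)]\ge\kappa^{\ell^3}\,\mathbb E[X(\omega\cup P_i)-X(\omega)].$$
The variables $Y_i-p_i$ are orthogonal, so the left sides sum to at most $k^{3/2}$.

If two classes fill $B$, each has $\beta\ge c\ell^{-3}$, and at least half of the cells meet both. Freezing any such cell merges the two classes and increases $X$ by at least $c\ell^{-6}$. Summing over $i$ proves the lemma. $\square$

Give each good block the color of the unique $B_3$-class that fills it. Adjacent good blocks $B,B'$ have the same color. Indeed, the class in (a) for $B$ fills both blocks, and $B_2\subseteq B_3\cap B_3'$.

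Let $\mathcal B$ be the cubic array of blocks with $B_3\subseteq\Lambda$. Say that $\omega$ has a *fault* if no connected set of good blocks contains three quarters of $\mathcal B$. We show that faults are rare and that they separate the two phases.

**Lemma 12.** *There is $\delta>0$ such that, for all large $n$, some function $F$ on $\Omega$ satisfies $F(-\sigma)=-F(\sigma)$, $\mathbb E_\pi F^2\ge1/2$ and*
$$\sum_\sigma\pi(\sigma)\max_{\sigma'}(F(\sigma)-F(\sigma'))^2\le e^{-cn^2},$$
*where $\sigma'\in\Omega$ ranges over colorings that differ from $\sigma$ on at most $\delta n^3$ edges.*

*Proof.* Choose $\ell$ and then $k$ large. By Lemmas 10 and 11, each block is good with probability as close to one as we wish, given the status of all blocks more than six blocks away. By Liggett, Schonmann and Stacey [22], such a field dominates independent site percolation with density as close to one as we wish.

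Deuschel and Pisztora [8] proved that, at sufficiently high density, a cube of side $N$ in $\mathbb Z^3$ has an open cluster containing three quarters of its sites with probability at least $1-e^{-cN^2}$. Thus $\Pr(\text{fault})\le e^{-cn^2}$.

Let $g(\sigma,\omega)\in\{-1,0,1\}$ be the sign of the number of white good blocks minus the number of black ones. Without a fault, this difference has absolute value at least $|\mathcal B|/2$. A change at one vertex or edge affects boundedly many blocks. So for small $\delta$, in the absence of a fault, $g$ is unaffected by changes at $3\delta n^3$ vertices and edges.

Put $F(\sigma)=\mathbb E[g\mid\sigma]$. Given $\sigma$, the vertices are frozen independently. Use the same coins for $\sigma$ and $\sigma'$, so that the frozen sets differ only at ends of changed edges. This gives $|F(\sigma)-F(\sigma')|\le2\Pr(\text{fault}\mid\sigma)$, and the displayed bound follows.

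The Efron–Stein inequality gives $\mathbb E\operatorname{Var}(g\mid\sigma)\le2n^3\Pr(\text{fault})$. Since $\mathbb Eg^2\ge1-\Pr(\text{fault})$, we conclude that $\mathbb E_\pi F^2\to1$. $\square$

*Proof of Theorem 1.* By Lemma 6 we may take any $\gamma_0\in(5,\gamma)$. The function $F$ shows that $\mathcal M_{\rm loc}$ has gap at most $e^{-cn^2}$.

For $\mathcal M_{\rm worm}$, use $F\circ R$. It has mean zero under $\pi'$, because $R$ commutes with exchanging the colors. One worm move changes $R(x)$ on $O(n)$ edges. By (2) and Lemma 12, $F\circ R$ has variance at least $e^{-O(n)}$, and $\mathcal E(F\circ R)\le e^{O(n)-cn^2}$. Theorem 4 gives both lower bounds.

For the matching upper bound, let $x,y$ be independent samples from $\pi$. Write $x+y$ as a sum of distinct squares, in a way that depends only on $x+y$. Add these squares to both $x$ and $y$ in order of height, obtaining pairs $(x_t,y_t)$. At every vertex outside boundedly many layers, this pair agrees with $(x,y)$ or with $(y,x)$. Hence $\pi(x)\pi(y)\le e^{O(n^2)}\pi(x_t)\pi(y_t)$. The map $(x,y)\mapsto(x_t,y_t)$ is injective, so (1) applies with $K=e^{O(n^2)}$. $\square$

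## 5 Upper Bounds up to Fugacity Five

We start with canonical paths for two families of orientation models. The construction is McQuillan's winding method [24], and we include the short verification for our weights.

Let the weights $W(0),\dots,W(6)$ of the possible in-degrees be
$$(\alpha,0,\beta,0,\beta,0,\alpha)\quad\text{or}\quad(0,\alpha,0,\beta,0,\alpha,0),\qquad0\le\alpha\le\beta.$$
For an orientation $o$ of $E(\Lambda)$ and $D\subseteq\Lambda$, let $W_D(o)$ be the product of the weights at the vertices of $\Lambda\setminus D$. Put $Z_D=\sum_oW_D(o)$, and assume $Z_\emptyset>0$. Throughout this section, sequences are padded to a fixed length by repeating their last term.

**Lemma 13.** *There is a random sequence $(o_t,D_t)$, $0\le t\le|E(\Lambda)|$, whose first and last orientations are independent with law $W_\emptyset/Z_\emptyset$. Each step reverses at most one edge and changes $D_t$ only at the ends of that edge. The sets $D_t$ have at most two vertices and are empty at the start and finish. Moreover,*
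$$\Pr(o_t=o,\ D_t=D)\le C\,W_D(o)Z_D/Z_\emptyset^2 .$$

*Proof.* Consider two orientations $y,y'$ of the edges at one vertex, both with in-degree of the permitted parity. Suppose that they disagree on $2k$ edges, of which $i$ are incoming in $y$, and that they share $j$ incoming edges. Their joint weight is $W(j+i)W(j+2k-i)$. For fixed $j$ and $k$, inspection of the two families shows that this has the form $p+q\,\mathbf 1[|i-k|\le1]$ with $p,q\ge0$.

Call a pairing of the disagreements *balanced* if all but at most one of its pairs have one incoming and one outgoing edge in $y$. Balanced pairings exist exactly when $|i-k|\le1$, and their number is the same for $i=k-1$ and $i=k+1$.

Spread the weight $p$ equally over all pairings of the disagreements, and the weight $q$ equally over the balanced ones. This gives weights $b(y,y',\mathsf m)\ge0$ whose sum over pairings $\mathsf m$ is the joint weight of $y$ and $y'$. Reversing a pair of $\mathsf m$ in both $y$ and $y'$ does not change $b$.

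Now sample $o,o'$ independently, and choose a pairing $\mathsf m_v$ at each vertex with probability proportional to $b$. The joint probability is $Z_\emptyset^{-2}\prod_vb_v$. The pairings split the disagreements into closed trails and trails between boundary edges. Reverse the edges of these trails consecutively in both orientations, in an order determined by the pairings, to obtain $(o_t,o_t')$.

Let $D_t$ be the set of vertices at which some pair has had exactly one edge reversed. Then $|D_t|\le2$, and the factors $b_v$ outside $D_t$ are unchanged. Given $t$ and the pairings, $(o_t,o_t')$ determines $(o,o')$. Bounding the factors on $D_t$ by a constant, and summing over the pairings and over $o_t'$, gives the claim. $\square$

For $\gamma\le1$, our model belongs to the first family. For $1\le\gamma\le5$, we connect it to the second by extending the trail representation of Section 3.

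A *pattern* $s$ assigns to each vertex either one of the 15 pairings, each of weight $(\gamma-1)/12$, or a symbol $*$, of weight $(5-\gamma)/4$. Let $q(s)$ be the product of these weights. The local compatibility rules are as follows.

- A coloring *fits* a pairing if paired edges have equal colors. It fits $*$ if it is even at that vertex.
- An orientation *fits* a pairing if each pair has one incoming edge. It fits $*$ if its in-degree is odd.

For a coloring, the choices that fit at a vertex have total weight $\gamma$ if the vertex is monochromatic, 1 if it is otherwise even, and 0 if it is odd. These are the weights of our model. For an orientation, the totals form the second family, with
$$\alpha=\frac{5-\gamma}4,\qquad\beta=\frac{\gamma+3}4 .$$

Let $\mathcal C(s)$ be the linear space of colorings that fit $s$ everywhere. Some orientation fits $s$: replace each $*$ by a pairing and orient the trails. The orientations that fit $s$ therefore form a translate of $\mathcal C(s)$. So both models have partition function $Z_\emptyset=Z$, and both induce the law
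$$\nu(s)=q(s)|\mathcal C(s)|/Z$$
on patterns.

Each vertex imposes at most three linear conditions. Hence at most $8^{|D|}|\mathcal C(s)|$ colorings, and equally many orientations, fit $s$ outside $D$. Fix a choice $s^\circ$ of positive weight. Extending patterns on $\Lambda\setminus D$ by $s^\circ$ and summing, we obtain
$$Z_D\le C^{|D|}Z\qquad\text{and}\qquad Z'\le Cn^6Z\qquad(1\le\gamma\le5).\tag{8}$$

We use patterns to transfer the paths of Lemma 13. Guo and Jerrum [15] made a similar transfer from even subgraphs to the random-cluster model.

**Lemma 14.** *For $0<\gamma\le5$, there is a random sequence $X_0,\dots,X_T$ in $\Omega'$, of polynomial length and changing at most one edge per step, such that $X_0$ and $X_T$ are independent with law $\pi$ and*
$$\Pr(X_t=x)\le Kw(x)/Z .$$
*Here $K=e^{O(n)}$, and $K$ is polynomial in $n$ if $\gamma\ge1$.*

*Proof.* For $\gamma<1$, apply Lemma 13 directly. All odd vertices of $o_t$ lie in $D_t$, and $Z_D\le CZ'\le e^{O(n)}Z$ for $|D|\le2$ by (2).

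Let $1\le\gamma\le5$, and take the sequence of Lemma 13 for the second family. Define a pattern $s_t$ to be $s^\circ$ on $D_t$. At every other vertex, pick a choice that $o_t$ fits, with probability proportional to its weight, using the same random seed at that vertex for all $t$. At the end, refresh the seeds one at a time.

Consecutive patterns differ on at most two vertices, and the first and last patterns are independent with law $\nu$. The normalizing factors in these choices cancel the factor $W_D(o)$ in Lemma 13. Summing over $D$ and over the orientations that fit $s$ outside $D$, and using (8), gives
$$\Pr(s_t=s)\le Cn^6\nu(s).$$

Given the whole sequence of patterns, choose $x_t$ uniformly from $\mathcal C(s_t)$, independently for each $t$. The first and last colorings are independent with law $\pi$. It remains to interpolate between $x_t$ and $x_{t+1}$.

The set $z=x_t+x_{t+1}$ is even everywhere. Pair its edges according to $s_t$ wherever $s_t$ and $s_{t+1}$ prescribe the same pairing, and by a fixed rule elsewhere. Add the resulting trails to $x_t$ one edge at a time, in a fixed order. Each intermediate coloring lies in $\Omega'$ and fits $s_t$ outside at most four vertices.

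Given the patterns and $z$, the coloring $x_t$ is uniform on a coset of $\mathcal C(s_t)\cap\mathcal C(s_{t+1})$. The same is then true of each intermediate coloring. This space has at least $|\mathcal C(s_t)|/64$ elements. The probability of seeing $x$ at a given step is therefore at most
$$\sum_s Cn^6\nu(s)\frac{64}{|\mathcal C(s)|}\sum_{|D|\le4}\mathbf 1[x\text{ fits }s\text{ outside }D]\le Cn^{18}\,\frac{w(x)}Z.\qquad\square$$

*Proof of Theorem 2.* For $\mathcal M_{\rm loc}$, apply $R$ to the sequence in Lemma 14. Replace each increment $R(e)$ by the sequence of squares described in Section 2. Every state $y$ visited in this way differs from the current $X_t$ on $O(n)$ edges.

We can recover $X_t$ from $y$ if we know its odd vertices, the edge $e$, and the number of squares added. There are polynomially many possibilities for these data. So (1) applies with $K=e^{O(n)}$, and Theorem 4 gives the bound.

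Now consider $\mathcal M_{\rm worm}$ with $1\le\gamma\le5$. Lemma 14, (8) and (1) give $\operatorname{Var}_\pi F\le n^{O(1)}\mathcal E(F)$ for every $F$ on $\Omega'$. We must also connect the states with odd vertices to $\Omega$.

Sample $x$ from $\pi'$, and let $D$ be its set of odd vertices. On $\Lambda\setminus D$, sample a pattern $s$ that $x$ fits, with probability proportional to $q(s)$. The joint probability of $(x,s)$ is $q(s)/Z'$. Choose a coloring $z$, depending only on $(D,s)$, that is odd on $D$ and fits $s$ elsewhere. One exists, since $x$ is such a coloring.

Pair the edges of $z$ according to $s$ where it prescribes a pairing, and by a fixed rule elsewhere, leaving one edge unpaired at each vertex of $D$. Add to $x$ the one or two trails that end in $D$, edge by edge, starting each at a vertex of $D$. This stays in $\Omega'$ and ends at some $x^*\in\Omega$.

Given $(D,s)$ and the step number, the current state $y$ determines $x$. Also, $y$ fits $s$ outside $D$ and at most one further vertex. Summing over $(D,s)$ shows that $y$ occurs at any given step with probability at most $n^{O(1)}w(y)/Z$. In particular, the law of $x^*$ is at most $n^{O(1)}\pi$. By (1) and (8),
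$$\operatorname{Var}_{\pi'}F\le2\,\mathbb E(F(x)-F(x^*))^2+2\,\mathbb E(F(x^*)-\mathbb E_\pi F)^2\le n^{O(1)}\mathcal E(F).$$
Theorem 4 completes the proof. $\square$

*Proof of Theorem 3.* Lemma 6 covers $\gamma>5$. Suppose that $m(\gamma_0)>0$ for some $1\le\gamma_0<5$. By monotonicity we may assume $\gamma_0>1$. Lemma 12 then applies at $\gamma=5$, and shows that $\mathcal M_{\rm loc}$ needs time $e^{\Omega(n^2)}$ there. This contradicts Theorem 2. $\square$

## 6 Conclusions

On the cubic lattice with free boundary, the local chain for weighted even orientations has mixing time $e^{\Theta(n^2)}$ precisely when $\gamma>5$. Both sides of this statement come from the representation by pairings. At $\gamma=5$ it forces long trails, and up to $\gamma=5$ its weights are nonnegative and can carry canonical paths.

Several questions remain. We do not know whether $m(5)$ is positive, although we expect that it is. Our polynomial bound for the worm chain does not cover $\gamma<1$, where the missing ingredient is a polynomial bound on $Z'/Z$. The argument also does not extend directly to $\mathbb Z^4$. At a vertex of degree eight, the three types of even coloring admit 105, 15 and 9 compatible pairings, and no value of $\gamma$ gives these ratios.

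The main open problem is to replace the bound $e^{O(n)}$ in Theorem 2 by a polynomial. Together with Theorem 1, this would establish the three-dimensional form of the conjecture in [12] for the local chain.
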